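\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tlO}{\tilde{\mathcal{O}}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\low}[1]{\underline{#1}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Eq}{\textsc{Equilibrium}}

\title{\textbf{Model-based Self-Play Learns General-Sum Markov Games\\ at the Single-Agent Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic value iteration on an estimated model is minimax optimal in single-agent reinforcement learning, and its leading-order rate carries over to two-player zero-sum Markov games. For multi-player general-sum games the corresponding guarantee is $\tlO(H^4S^2A/\epsilon^2)$ episodes, where $H$ is the horizon, $S$ is the number of states, and $A=\prod_iA_i$ is the number of joint actions. Liu, Yu, Bai and Jin, who proved this bound, asked whether the dependence on $S$ can be made linear.

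We show that it can, and we remove the extra factor of $H$ as well. Our algorithm, \emph{Audited Nash Value Iteration}, finds an $\epsilon$-approximate Nash, correlated or coarse correlated equilibrium in Markov policies within $\tlO(H^3SA/\epsilon^2)$ episodes. Its regret in $K$ episodes is $\tlO(\sqrt{H^3SAK})$. These bounds hold for every $\epsilon$ and $K$, have no lower-order terms, and equal the minimax rates of a Markov decision process with $A$ actions. At the price of a factor $\log N$, the algorithm also solves $N$ games with common transitions, and we show that this is optimal for every profile of action counts when $N\ge A$ and $\epsilon$ is small. The main idea is to let held-out data set the exploration bonuses. This makes the bonuses valid everywhere and keeps them small on average, even though the value estimates need not converge.
\end{abstract}

\section{Introduction}\label{sec:intro}

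This paper studies how much experience a group of agents needs to reach an equilibrium of an unknown environment. The standard model for this problem is the Markov game \citep{shapley}, which extends the Markov decision process (MDP) to several players with their own rewards. We consider episodic games with $m$ players, $S$ states and horizon $H$. Player $i$ has $A_i$ actions, and we write $A=\prod_iA_i$ and $A_{\max}=\max_iA_i$.

The most direct way to learn such a game is \emph{model-based}. One estimates the transitions and rewards, adds an exploration bonus, solves the resulting game by backward induction, and plays the solution. With a single agent, this method finds an $\epsilon$-optimal policy in $\tlO(H^3SA/\epsilon^2)$ episodes, which is optimal \citep{azar,domingues,zcld}. \citet{liu} obtained the same leading term for two-player zero-sum games. For general-sum games, their algorithm Multi-Nash-VI uses $\tlO(H^4S^2A/\epsilon^2)$ episodes, and they left open whether $S^2$ can be replaced by $S$.

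The loss has a structural cause. The sharp analyses of optimistic value iteration compare the learner's estimates with one fixed function: the optimal value of an MDP, or the minimax value of a zero-sum game. A general-sum game has no such function. An arbitrarily small change in one player's payoffs can change her action, and with it another player's value by order $H$. The known model-based analysis therefore estimates each next-state distribution accurately for \emph{all} value functions, which takes $S$ times as many samples. This raises the following question:
\begin{quote}\centering
\emph{Does a model-based learner need more data in a general-sum Markov game\\ than in an MDP of the same size?}
\end{quote}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{Online learning of episodic Markov games, up to logarithmic factors. Here $A=\prod_iA_i$. The first two rows are from \citet{liu}, V-learning is from \citet{vlearning}, and AVLPR is from \citet{wang}. The lower bound is from \citet{domingues}. Nash-VI applies to zero-sum games only.}\label{tab:rates}
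\begin{tabular}{|l|l|c|c|c|}
\hline
\textbf{Algorithm}&\textbf{Equilibria}&\textbf{Markov}&\textbf{Episodes}&\textbf{Regret}\\\hline
Nash-VI&Nash (zero-sum)&Yes&$H^3SA/\epsilon^2+H^3S^2A/\epsilon$&$\sqrt{H^3SAK}+H^3S^2A$\\\hline
Multi-Nash-VI&Nash, CE, CCE&Yes&$H^4S^2A/\epsilon^2$&$\sqrt{H^4S^2AK}$\\\hline
V-learning&CCE&No&$H^5SA_{\max}/\epsilon^2$&--\\\hline
AVLPR&CCE&Yes&$H^6S^2A_{\max}/\epsilon^2$&--\\\hline
\textbf{Algorithm~\ref{alg:main}}&Nash, CE, CCE&Yes&$H^3SA/\epsilon^2$&$\sqrt{H^3SAK}$\\\hline
Lower bound&Nash, CE, CCE&--&$H^3SA_{\max}/\epsilon^2$&$\sqrt{H^3SA_{\max}K}$\\\hline
\end{tabular}
\end{table}

We prove that it does not, up to logarithmic factors and at every sample size. Table~\ref{tab:rates} places the result among earlier ones. Our contributions are as follows.
\begin{itemize}
\item We introduce \emph{Audited Nash Value Iteration} (Section~\ref{sec:main}). For Nash equilibria, correlated equilibria (CE) and coarse correlated equilibria (CCE), it has sample complexity $\tlO(H^3SA/\epsilon^2)$ and regret $\tlO(\sqrt{H^3SAK})$, and it plays and outputs Markov policies. The sample complexity improves on Multi-Nash-VI by a factor of $HS$, which answers the question of \citet{liu}. Neither bound can be improved as a function of $H,S,A$ and $\epsilon$ or $K$.
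\item The bounds have no lower-order terms. For zero-sum games this removes the requirement $\epsilon\lesssim1/S$ under which Nash-VI attains its rate. For turn-based games with any number of players, it gives the minimax rate $\tilde\Theta(H^3SA_{\max}/\epsilon^2)$ for Nash equilibria in polynomial time.
\item We solve $N$ games with common transitions in $\tlO(H^3SA\log(2N)/\epsilon^2)$ episodes (Section~\ref{sec:multi}). We also prove a lower bound $\Omega(H^3S\min\{A,NA_{\max}\}/\epsilon^2)$ for small $\epsilon$. For $N$ between $A/A_{\max}$ and any polynomial in $A$, this determines the minimax rate for all three equilibrium notions and all action counts.
\end{itemize}

\subsection{Related work}

\paragraph{Zero-sum Markov games.}
Optimistic self-play was first analyzed by \citet{baijin} and \citet{xie}. The closest work to ours is \citet{liu}, and we keep the outline of their algorithms: upper and lower value estimates, with a one-step equilibrium computed at each state. Their linear dependence on $S$ relies on the minimax value lying between the two estimates. Model-free algorithms were given by \citet{bjy}, whose bound scales with $A_1+A_2$, and by \citet{feng}, whose leading term matches that of Nash-VI. Both output non-Markov policies.

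\paragraph{General-sum Markov games.}
V-learning finds a CCE or a CE with a number of episodes that is polynomial in $A_{\max}$ and linear in $S$ \citep{vlearning,song,mao}. Its output is non-Markov. Markov CCEs can also be learned with polynomial dependence on $A_{\max}$, and the published bounds are at least quadratic in $S$ \citep{dgz,wang,cui}. \citet{lcwc} obtain sharp horizon dependence for Markov CCEs using a simulator. None of these methods finds Nash equilibria of general-sum games. \citet{nali} give a model-free zero-sum algorithm with leading term $H^4SA/\epsilon^2$ and report a multi-player extension. To our knowledge, regret $\tlO(\sqrt{H^3SAK})$ was not known in general-sum games for any of the three notions, even with lower-order terms.

For Nash equilibria, a dependence on the joint action space is unavoidable. Already in one-step games and at constant accuracy, one needs $2^{\Omega(m)}$ payoff queries with binary actions \citep{rubinstein}, and $A^{1-o(1)}$ queries with two players and $A_1=A_2$ \citep{goos}.

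\paragraph{Single-agent RL.}
We use variance-dependent bonuses as in \citet{azar}, and computable error certificates as in \citet{dann}. \citet{zcld} removed the lower-order terms for MDPs. They update an estimate only when its sample count doubles, and take a union bound over the possible histories of these counts. Our Lemma~\ref{lem:train} adapts this argument, which was also used by \citet{tiapkin} for adversarial rewards. The argument controls the total estimation error. It does not by itself give optimism, for which \citet{zcld} use the optimal value function.

\paragraph{Holdout reuse.}
A holdout set remains valid under adaptive use if its answers have a short description. This principle is due to \citet{dwork}, in particular their SparseValidate procedure, and to \citet{blum}. Our Lemma~\ref{lem:holdout} is an application of it. Using one set of trajectories to decide how many samples to take from another resembles the two-fold subsampling of \citet{offline} in offline RL. The new step here is to let the holdout set the bonus of each state-action pair, and to bound the sum of the resulting increases.

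\paragraph{Multi-task and reward-free learning.}
For MDPs with $N$ reward functions, \citet{chenzhang} obtain $\tlO(H^3SA\log N/\epsilon^2)$ episodes without lower-order terms. \citet{agnostic} and \citet{ridel} treat the harder setting in which rewards are hidden during exploration, with the same polynomial leading term and additional lower-order terms.

\section{Preliminaries}\label{sec:prelim}

A Markov game has $m$ players, a set $\cS$ of $S$ states, a horizon $H$, and a fixed initial state $s_1$. At state $s$, player $i$ has a finite action set $\cA_i(s)$, and we put $A=\max_s\prod_i|\cA_i(s)|$. When the action sets do not depend on the state, $A=\prod_iA_i$.

A \emph{cell} is a triple $x=(h,s,\bm a)$ of a step, a state and a joint action. There are at most $X:=HSA$ cells. When the players take $\bm a$ at state $s$ and step $h$, the environment draws an \emph{outcome}
\[
(\bm r,s')\in[0,1]^m\times\cS
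\]
from an unknown distribution $P_x$. Player $i$ receives $r_i$, and the game moves to $s'$. As in \citet{liu}, the learner controls all players and observes their actions and outcomes. It interacts with the game only by playing episodes from $s_1$.

For a distribution $P$ and a function $f$ on outcomes, $Pf$ is the mean of $f$ and $\sigma_P(f)$ is its standard deviation. Logarithms are natural unless marked otherwise. The notation $\tlO$ hides polylogarithmic factors in $m,H,S,A,K,1/\epsilon$ and the inverse failure probability.

\paragraph{Policies and values.}
A Markov policy $\pi$ gives a distribution $\pi_h(s)$ over joint actions for each $(h,s)$. It is a \emph{product} policy if each $\pi_h(s)$ is a product distribution. Write $[\D_{\pi_h}Q](s)=\E_{\bm a\sim\pi_h(s)}Q(s,\bm a)$. The values of player $i$ are defined by $V^\pi_{H+1,i}=0$ and
\[
Q^\pi_{h,i}(s,\bm a)=\E_{(\bm r,s')\sim P_{(h,s,\bm a)}}\big[r_i+V^\pi_{h+1,i}(s')\big],\qquad V^\pi_{h,i}=\D_{\pi_h}Q^\pi_{h,i}.
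\]

\paragraph{Deviations and equilibria.}
A \emph{strategy modification} $\phi$ of player $i$ consists of maps $\phi_{h,s}:\cA_i(s)\to\cA_i(s)$. The policy $\phi\diamond\pi$ draws $\bm a\sim\pi_h(s)$ and then replaces $a_i$ by $\phi_{h,s}(a_i)$. For CE, let $\Phi_i$ contain all modifications. For CCE and Nash, let $\Phi_i$ contain those in which every $\phi_{h,s}$ is constant. The latter include a best response to the other players, because they induce an MDP for player $i$. In the Nash case we also require $\pi$ to be a product policy.

\begin{definition}[Approximate equilibrium and regret]
The \emph{gap} of a Markov policy is
\[
\Gap(\pi)=\max_{i\in[m]}\max_{\phi\in\Phi_i}\big(V^{\phi\diamond\pi}_{1,i}-V^\pi_{1,i}\big)(s_1).
\]
The policy is an \emph{$\epsilon$-approximate equilibrium} if $\Gap(\pi)\le\epsilon$. The \emph{regret} of an algorithm is the sum, over all episodes it plays, of the gap of the policy used in that episode.
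\end{definition}

\paragraph{One-step solvers.}
We are given a subroutine \Eq{} that maps the payoff tables $(Q_1,\dots,Q_m)$ of a one-step game to a Nash equilibrium, a CE or a CCE of that game, according to the notion sought. It may select among equilibria in any way, but it must be a fixed measurable function of its input. A randomized solver qualifies once its seed is fixed. No continuity is assumed.

\section{Audited Nash Value Iteration}\label{sec:main}

This section describes the algorithm and states its guarantees.

\subsection{Algorithm description}

The algorithm compares two estimates of $P_x$ by the mean and standard deviation that they assign to a given function. For $f$ with values in $[0,H]$, let $d_f(P,P')$ be the least $\delta\ge0$ such that
\begin{equation}\label{eq:dist}
|\sigma_P(f)-\sigma_{P'}(f)|\le H\delta,\qquad |Pf-P'f|\le\delta\min\{\sigma_P(f),\sigma_{P'}(f)\}+H\delta^2 .
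\end{equation}
Appendix~\ref{app:dist} shows that $d_f$ is a pseudometric bounded by $1$. It also shows that, for fixed $f$, an empirical distribution of $n$ samples is at distance about $1/\sqrt n$ from the truth.

Algorithm~\ref{alg:main} runs for $K$ rounds of two episodes each. Every cell $x$ has a list $D_x$ of training outcomes, a list $D'_x$ of holdout outcomes, and a \emph{multiplier} $L(x)$ that scales its bonus. A round has two parts.
\begin{itemize}
\item \emph{Planning and auditing.} The algorithm performs optimistic backward induction on the training data. At step $h$ it needs the means of $M=2m$ \emph{test functions}, namely each player's reward plus her upper or lower continuation value. Each cell first checks that its training and holdout estimates agree on these functions, within its current tolerance. It doubles $L(x)$ until they do. We call this check the \emph{audit} (line~\ref{line:audit}). Multipliers never decrease.
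\item \emph{Playing.} The resulting policy is played twice. The first episode goes to the training lists and the second to the holdout lists.
\end{itemize}
For a failure probability $p\in(0,1]$, we use
\begin{equation}\label{eq:iota}
J=\lceil\log_2K\rceil,\qquad \iota=144\log\frac{15MX(K+1)^{2J+1}}{p}=\mathcal O\Big(\log^2(2K)+\log\frac{MHSA}{p}\Big).
\end{equation}

\begin{algorithm}[t]
\caption{Audited Nash Value Iteration}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $L(x)\gets\iota$ and $D_x,D'_x\gets$ empty lists for all cells $x$; $\up V_{H+1,i},\low V_{H+1,i}\gets0$ for all $i$.
\FOR{round $k=1,\dots,K$}
\FOR{step $h=H,\dots,1$}
\STATE $\up f_i(\bm r,s')\gets r_i+\up V_{h+1,i}(s')$ and $\low f_i(\bm r,s')\gets r_i+\low V_{h+1,i}(s')$ for all $i$; \ $\mathcal F\gets(\up f_i,\low f_i)_{i\in[m]}$.
\FOR{each cell $x=(h,s,\bm a)$ at step $h$}
\IF{$|D_x|<\iota$}
\STATE $\up Q_{h,i}(s,\bm a)\gets H-h+1$ and $\low Q_{h,i}(s,\bm a)\gets0$ for all $i$.
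\ELSE
\STATE $n\gets$ the largest power of two not exceeding $|D_x|/8$.
\STATE $\widehat P\gets$ the empirical distribution of the first $n$ entries of $D_x$.
\IF{$|D'_x|\ge n$}\label{line:enough}
\STATE $\widetilde P\gets$ the empirical distribution of the first $n$ entries of $D'_x$.
\STATE \textbf{while} $\max_{f\in\mathcal F}d_f(\widehat P,\widetilde P)>\sqrt{L(x)/n}$ \textbf{do} $L(x)\gets2L(x)$.\label{line:audit}
\ENDIF
\STATE $\delta\gets\sqrt{L(x)/n}$, and $\beta(f)\gets2\delta\,\sigma_{\widehat P}(f)+4H\delta^2$ for $f\in\mathcal F$.
\STATE $\up Q_{h,i}(s,\bm a)\gets\min\{\widehat P\up f_i+\beta(\up f_i),\,H-h+1\}$ for all $i$.
\STATE $\low Q_{h,i}(s,\bm a)\gets\max\{\widehat P\low f_i-\beta(\low f_i),\,0\}$ for all $i$.
\ENDIF
\ENDFOR
\STATE $\pi^k_h(s)\gets\Eq\big(\up Q_{h,1}(s,\cdot),\dots,\up Q_{h,m}(s,\cdot)\big)$ for all $s$.
\STATE $\up V_{h,i}\gets\D_{\pi^k_h}\up Q_{h,i}$ and $\low V_{h,i}\gets\D_{\pi^k_h}\low Q_{h,i}$ for all $i$.
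\ENDFOR
\STATE $\Delta^k\gets\max_i(\up V_{1,i}-\low V_{1,i})(s_1)$.
\STATE Play $\pi^k$ for one episode, and append the outcome at each visited cell $x$ to $D_x$.
\STATE Play $\pi^k$ for another episode, and append the outcome at each visited cell $x$ to $D'_x$.
\ENDFOR
\STATE \textbf{Output} a policy $\pi^k$ with the smallest $\Delta^k$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Overview of techniques}

\paragraph{Why the values do not settle.}
Suppose that, at each state of the last step, player 2 chooses between two actions that are equally good for her and that pay player 1 either $0$ or $1$. The planner's choice then depends on noise and visit counts, however much data it has. The continuation value of player 1 may be close to any of $2^S$ vectors. Through the visit counts, it is correlated with the transitions observed one step earlier. A union bound over these vectors leads to the bonus of order $H\sqrt{S/n}$ in Multi-Nash-VI.

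\paragraph{The holdout is accurate at every cell.}
The holdout data of a cell affect the planner only through the rounds in which that cell's multiplier doubles. There are at most $J$ doublings, so this information fits in $\mathcal O(\log^2K)$ bits. That is too little to overfit, and so passing the audit certifies the training estimate. Accuracy at \emph{every} cell is essential, because a deviating player could steer the game toward any cell whose value is underestimated. For this reason the sample size $n$ is computed from training counts alone. Holdout counts at later steps would reveal where the holdout transitions went.

\paragraph{The multipliers are small on average.}
The training data may be overfit, and some multipliers may become large. But the sample sizes and multipliers of all cells, over the whole run, can be described in $\mathcal O(X\log^2K)$ bits. For a fixed description, the test functions at step $h$ depend only on training data from later steps. Each cell with a large multiplier $L$ then accounts for a separate deviation of probability $e^{-\Omega(L)}$. A union bound gives $\sum_xL(x)\le3X\iota$. The regret depends on the multipliers only through this sum.

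\paragraph{Variance.}
The audit certifies standard deviations as well as means. As a result, the Bellman residuals of the upper estimates are all nonnegative, and those of the lower estimates are all nonpositive. This bounds the total variance along an episode by $4H^2$ and saves the remaining factor of $H$.

\subsection{Theoretical guarantees}

Our main theorem states that the computed numbers $\Delta^k$ bound the gaps, and that their \emph{squares} have a small sum.

\begin{theorem}[Audited Nash Value Iteration]\label{thm:main}
Fix one of the notions Nash, CE or CCE, and a solver for it. Let $K\ge1$ and $p\in(0,1]$, define $\iota$ by \eqref{eq:iota} with $M=2m$, and put
\[
\Gamma=10^5\,H^3SA\,\iota\log(K+1).
\]
With probability at least $1-p$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\Gap(\pi^k)\le\Delta^k\quad\text{for all }k\in[K],\qquad\text{and}\qquad\sum_{k=1}^K(\Delta^k)^2\le\Gamma .
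\end{equation}
On the same event:
\begin{itemize}
\item the output is an $\epsilon$-approximate equilibrium whenever $K\ge\Gamma/\epsilon^2$;
\item the regret over all $2K$ episodes is at most $2\sqrt{\Gamma K}$;
\item for every $\epsilon>0$, at most $2\Gamma/\epsilon^2$ episodes use a policy whose gap exceeds $\epsilon$.
\end{itemize}
\end{theorem}

Since $\Gamma$ is polylogarithmic in $K$, the sample complexity is $\tlO(H^3SA/\epsilon^2)$ for every $\epsilon\in(0,H]$. The proof is in Appendix~\ref{app:main}.

A game in which only one player has a choice of actions is an MDP. For MDPs with $H\gtrsim\log S$, the regret is $\Omega(\sqrt{H^3SAK})$ when $K\ge HSA$, and the sample complexity is $\Omega(H^3SA/\epsilon^2)$ \citep{domingues}. Theorem~\ref{thm:main} is therefore optimal in terms of $H$, $S$ and the number of joint actions. For a single game in which several players have many actions, we do not prove a lower bound that matches the product $A$.

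\paragraph{Zero-sum and turn-based games.}
In a zero-sum game, the marginals of an approximate CCE form an approximate Nash equilibrium. This fact, used by \citet{xie} and \citet{liu}, gives the following.

\begin{corollary}[Zero-sum games]\label{cor:zs}
Let $m=2$ and $r_2=1-r_1$, and use a CCE solver. Let $\mu^k,\nu^k$ be the marginals of $\pi^k$. With probability at least $1-p$,
\[
\sum_{k=1}^K\Big(\max_\mu V_{1,1}^{\mu\times\nu^k}(s_1)-\min_\nu V_{1,1}^{\mu^k\times\nu}(s_1)\Big)^2\le4\Gamma,
\]
and the $k$-th summand is at most $(2\Delta^k)^2$.
\end{corollary}

This recovers the leading terms of Nash-VI without its additive terms $H^3S^2A$ in the regret and $H^3S^2A/\epsilon$ in the sample complexity. In a turn-based game only one player has a choice at each state, so $A=A_{\max}$, and her greedy action is a one-step Nash equilibrium. Theorem~\ref{thm:main} then matches the lower bound in all parameters, and $m$ enters only through a logarithm.

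\paragraph{Other solution concepts.}
The bound on $\sum_k(\Delta^k)^2$ does not use the equilibrium property. It holds for any fixed rule that maps payoff tables to joint distributions, such as a leader-follower rule or a quantal response rule. By Lemmas~\ref{lem:resid} and~\ref{lem:width}, $\pi^k$ is exactly what that rule produces by backward induction in a nearby game. This game has the \emph{true} transitions, and its mean rewards are increased by nonnegative amounts. Under $\pi^k$, each player's expected total increase is at most $\Delta^k$.

\paragraph{Computation and comparison with V-learning.}
Apart from the solver calls, the running time is polynomial in $m,H,S,A,K$. A one-step CE or CCE is found by linear programming. Finding a one-step Nash equilibrium is PPAD-hard in general \citep{dgp}, so in that case our guarantee is statistical. V-learning has a much better dependence on the action counts when there are many players, and it is decentralized. Algorithm~\ref{alg:main} has the optimal dependence on $H$ and $S$, covers Nash equilibria, outputs a Markov policy, and stays near equilibrium while it explores.

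\section{Multi-task Learning}\label{sec:multi}

Now suppose that $N$ games, or \emph{tasks}, share their states, actions and transitions but have different rewards. An outcome contains the next state and the rewards of all $mN$ player-task pairs. This covers the case of known reward functions. The goal is to output an $\epsilon$-approximate equilibrium of every task.

The reward-free algorithms of \citet{liu} apply here. Their leading terms are $H^4SA/\epsilon^2$ for zero-sum tasks and $H^4S^2A/\epsilon^2$ for general-sum tasks, times logarithmic factors. Unlike those algorithms, ours uses the rewards while it explores.

\subsection{Algorithm description}

We run the backward pass of Algorithm~\ref{alg:main} for all tasks together, with one pair of lists and one multiplier per cell. The list $\mathcal F$ contains the test functions of all tasks, so $M=2mN$. Round $k$ produces a policy $\pi^{k,j}$ and a bound $\Delta^{k,j}$ for each task $j$. We set $\Delta^k=\max_j\Delta^{k,j}$, and both episodes use the policy of the first task that attains this maximum. The output consists of all $N$ policies from a round with the smallest $\Delta^k$.

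\subsection{Theoretical guarantees}

\begin{theorem}[Upper bound for $N$ tasks]\label{thm:multi}
Define $\iota$ and $\Gamma$ as in Theorem~\ref{thm:main}, with $M=2mN$. If $K\ge\Gamma/\epsilon^2$, then with probability at least $1-p$ every output policy is an $\epsilon$-approximate equilibrium of its task. In particular, $\tlO(H^3SA\log(2N)/\epsilon^2)$ episodes suffice for every $\epsilon\in(0,H]$.
\end{theorem}

\paragraph{Lower bound for multi-task learning.}
With enough tasks the full product of action counts is necessary, even for the weakest of the three notions.

\begin{theorem}[Lower bound for $N$ tasks]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $H,S\ge4$, $N\ge1$ and $0<\epsilon\le1/(100m)$, and let $A_1,\dots,A_m$ be action counts with $A_{\max}\ge2$. There are $N$ tasks with known deterministic rewards, and a family of transition kernels, such that the following holds. If an algorithm plays at most $K_0$ episodes and, for every kernel in the family, outputs Markov $\epsilon$-approximate CCEs of all tasks with probability at least $3/4$, then
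\[
K_0\ge c\,H^3S\min\{A,\,NA_{\max}\}/\epsilon^2 .
\]
\end{theorem}

An $\epsilon$-approximate Nash equilibrium or CE is also an $\epsilon$-approximate CCE, so the bound applies to all three notions. Both theorems are proved in Appendix~\ref{app:multi}.

\section{Conclusion}

A model-based learner can find equilibria of a general-sum Markov game at the minimax rate of an MDP on the joint actions. This holds for both regret and sample complexity, and at every sample size. It does not require a unique value or a stable choice of equilibrium, because a holdout can check the bonuses against the value functions that actually arise.

Our bound on the multipliers uses the layered structure of backward induction. It does not cover stationary equilibria of discounted games, and it gains nothing when all steps share the same transitions. Extending the audit to these settings, and to function approximation, are natural next steps.

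\appendix

\section{Properties of the Distance}\label{app:dist}

The right-hand sides in \eqref{eq:dist} increase with $\delta$, so both inequalities hold for every $\delta\ge d_f(P,P')$.

\begin{lemma}\label{lem:metric}
For $f$ with values in $[0,H]$, the function $d_f$ is symmetric, is at most $1$, and satisfies the triangle inequality.
\end{lemma}
\begin{proof}
Symmetry is immediate, and $\delta=1$ satisfies \eqref{eq:dist}. Let $\delta=d_f(P,P')$ and $\eta=d_f(P',P'')$, and omit $f$ from the standard deviations. Then $|\sigma_P-\sigma_{P''}|\le H(\delta+\eta)$. Since $\sigma_{P'}\le\sigma_P+H\delta$,
\[
|Pf-P''f|\le\delta\sigma_P+H\delta^2+\eta(\sigma_P+H\delta)+H\eta^2\le(\delta+\eta)\sigma_P+H(\delta+\eta)^2 .
\]
Exchanging $P$ and $P''$ gives the same bound with $\sigma_{P''}$. Hence $d_f(P,P'')\le\delta+\eta$.
\end{proof}

The next lemma is a form of the empirical Bernstein inequality \citep{maurer}. We include a short proof.

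\begin{lemma}\label{lem:mgf}
Let $f$ be a fixed function with values in $[0,H]$, and let $\widehat P$ be the empirical distribution of $n\ge1$ independent samples from $P$. Then
\[
\E\exp\big(n\,d_f(\widehat P,P)^2/36\big)\le5 .
\]
\end{lemma}
\begin{proof}
By scaling, take $H=1$. Put $\mu=Pf$, $\sigma=\sigma_P(f)\le1/2$, $\hat\mu=\widehat Pf$ and $\hat\sigma=\sigma_{\widehat P}(f)$. Define $v\ge0$ by
\[
v^2=\widehat P\big[(f-\mu)^2\big]=\hat\sigma^2+(\hat\mu-\mu)^2 .
\]
Fix $u>0$ and let $\tau=\sqrt{2u/n}$. Both $f$ and $(f-\mu)^2$ lie in $[0,1]$ and have variance at most $\sigma^2$. By Bernstein's inequality, with probability at least $1-4e^{-u}$,
\[
|\hat\mu-\mu|\le\tau\sigma+\tau^2/2,\qquad|v^2-\sigma^2|\le\tau\sigma+\tau^2/2 .
\]
We claim that these inequalities imply $d_f(\widehat P,P)\le3\tau$. We may assume $\tau\le1$, so that $|\hat\mu-\mu|\le\tau$. The second inequality gives $v\le\sigma+\tau$. It also gives $v\ge\sigma-2\tau$, because $(\sigma-2\tau)^2\le\sigma^2-\tau\sigma-2\tau^2$ when $\sigma\ge2\tau$. Since $v-|\hat\mu-\mu|\le\hat\sigma\le v$, we obtain $|\hat\sigma-\sigma|\le3\tau$. Consequently
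\[
|\hat\mu-\mu|\le\tau\min\{\sigma,\hat\sigma\}+3\tau^2+\tau^2/2,
\]
and the claim follows.

Thus $Z=n\,d_f(\widehat P,P)^2$ satisfies $\Pr(Z>18u)\le4e^{-u}$. Therefore
\[
\E e^{Z/36}=1+\int_0^\infty\tfrac12e^{u/2}\Pr(Z>18u)\,du\le5.\qedhere
\]
\end{proof}

\section{Proof for Section~\ref{sec:main} -- Audited Nash Value Iteration}\label{app:main}

\subsection{Sample tapes and the ideal run}\label{app:tapes}

For each cell $x$, draw in advance two \emph{tapes} $T_x$ and $T'_x$, each consisting of $K$ independent samples from $P_x$. The $t$-th training visit to $x$ returns the $t$-th entry of $T_x$. The $t$-th holdout visit returns the $t$-th entry of $T'_x$. Actions are sampled with a random seed $\omega$ in training episodes and a seed $\omega'$ in holdout episodes. All tapes and seeds are independent. An entry has no effect before it is returned, so this construction gives the run its original distribution.

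Let $\widehat P_{x,n}$ and $\widetilde P_{x,n}$ be the empirical distributions of the first $n$ entries of $T_x$ and $T'_x$. For round $k$ we use the following notation.
\begin{itemize}
\item $C^k(x)$ and $\widetilde C^k(x)$ are the lengths of $D_x$ and $D'_x$ at the start of the round.
\item $n^k(x)$ is the sample size used at $x$, with $n^k(x)=0$ if $C^k(x)<\iota$.
\item $L^k(x)$ is the multiplier at the end of the round. This is also the value used in the bonus.
\item $\delta^k(x)=\sqrt{L^k(x)/n^k(x)}$ if $n^k(x)>0$, and $\delta^k(x)=1$ otherwise.
\item $f^k_{h,1},\dots,f^k_{h,M}$ are the test functions at step $h$.
\item $q^k(x)$ is the probability that an episode of $\pi^k$ visits $x$, and $W^k(x)=\sum_{t<k}q^t(x)$.
\end{itemize}

The sequence $(n^k(x))_{k\in[K]}$ is nondecreasing. Its values are $0$ or powers $2^j$ with $0\le j<J$. Call any sequence of this form a \emph{size schedule}.

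Since $d_f\le1$, a multiplier doubles only while it is below $K$. So $(L^k(x))_{k\in[K]}$ is nondecreasing, with values in $\{\iota,2\iota,\dots,2^J\iota\}$. Call any sequence of this form a \emph{multiplier schedule}.

A schedule of either kind has $J+1$ possible levels. It is determined by the first round, if any, in which it reaches or exceeds each of the upper $J$ levels. Hence there are at most $(K+1)^J$ schedules of each kind.

Define the \emph{ideal run}, on the same tapes and seeds, as follows. It plays no holdout episodes and ignores the condition in line~\ref{line:enough}. Whenever $n^k(x)>0$, it performs the audit with $\widetilde P_{x,n^k(x)}$, read directly from the tape. Two properties follow from the description of the algorithm.
\begin{itemize}
\item[(P1)] In the ideal run, $T'_x$ is read only by the audit of $x$, and that audit changes only $L(x)$.
\item[(P2)] In either run, $f^k_{h,j}$ is obtained by a fixed map from the numbers $(n^k(y),L^k(y))$ and the training tapes $T_y$ of the cells $y$ at steps $h+1,\dots,H$. The map is defined for all schedules and always returns a function with values in $[0,H]$.
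\end{itemize}
The map in (P2) is the backward pass with the sample sizes and multipliers supplied as inputs. Here we use that \Eq{} is a fixed function. The range condition holds because all estimates at step $h$ lie in $[0,H-h+1]$.

\subsection{Three concentration events}

\begin{lemma}[Visit counts]\label{lem:counts}
With probability at least $1-p/3$, the actual run and the ideal run have the same training episodes, multipliers, value estimates and policies, and for all $k,x$,
\begin{equation}\label{eq:radius}
\delta^k(x)^2\le\frac{48\,L^K(x)}{1+W^{k+1}(x)} .
\end{equation}
\end{lemma}
\begin{proof}
Consider the actual run, and put $\ell=\log(9X/p)$. Then $\ell\ge2$ and $\iota\ge144\ell$. Given the history before round $k$, each of its two episodes visits $x$ with probability $q^k(x)$. A Bernoulli variable $I$ with mean $q$ satisfies $\E e^{I}\le e^{2q}$ and $\E e^{-I}\le e^{-q/2}$. So, omitting $x$, the three processes
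\[
\exp(C^k-2W^k),\qquad\exp(W^k/2-C^k),\qquad\exp(W^k/2-\widetilde C^k)
\]
are nonnegative supermartingales that start at $1$. By Ville's maximal inequality, with probability at least $1-3Xe^{-\ell}=1-p/3$, for all $k$ and $x$,
\[
C^k\le2W^k+\ell,\qquad W^k\le2C^k+2\ell,\qquad\widetilde C^k\ge W^k/2-\ell .
\]
Assume this event. If $C^k\ge\iota$, then $\widetilde C^k\ge C^k/4-5\ell/4\ge C^k/8\ge n^k$. So the condition in line~\ref{line:enough} always holds. By induction on $k$, the two runs perform the same audits and play the same training episodes.

If $C^k\ge\iota$, then $n^k\ge C^k/16$. Otherwise $(\delta^k)^2=1\le L^k/\iota$. In both cases $(\delta^k)^2\le16L^K/\max\{C^k,\iota\}$. Finally,
\[
1+W^{k+1}\le2+W^k\le2+2\ell+2C^k\le3\max\{C^k,\iota\},
\]
which gives \eqref{eq:radius}.
\end{proof}

\begin{lemma}[The holdout is accurate at every cell]\label{lem:holdout}
With probability at least $1-p/3$, the ideal run has the following property. For every round $k$, every cell $x$ with $n=n^k(x)>0$, and every test function $f$ of that round at the step of $x$,
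\[
n\,d_f(\widetilde P_{x,n},P_x)^2\le\iota/4 .
\]
\end{lemma}
\begin{proof}
Fix a cell $x$ at step $h$ and a multiplier schedule $\lambda$. Let the \emph{$(x,\lambda)$-run} be the ideal run with one change: the audit of $x$ is removed, and $L(x)$ is set to $\lambda^k$ in round $k$. All other cells are audited as usual. By (P1), this run is a function of $\omega$, the training tapes, and the tapes $T'_y$ with $y\ne x$. It is therefore independent of $T'_x$.

Fix $k\in[K]$ and $j\in[M]$, and condition on the $(x,\lambda)$-run. Its sample size $n=n^k(x)$ and its test function $f=f^k_{h,j}$ are then fixed, while the entries of $T'_x$ remain independent samples from $P_x$. If $n>0$, Lemma~\ref{lem:mgf} and Markov's inequality give
\[
\Pr\big(n\,d_f(\widetilde P_{x,n},P_x)^2>\iota/4\big)\le5e^{-\iota/144}.
\]
By \eqref{eq:iota}, a union bound over $(x,\lambda,k,j)$ has total probability at most
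\[
5X(K+1)^JKMe^{-\iota/144}\le p/3 .
\]

Outside this event, fix any $x$ and let $\lambda$ be the multiplier schedule that the ideal run produces at $x$. The $(x,\lambda)$-run assigns to $L(x)$ exactly the values that the audit assigned. By induction over the operations of the algorithm, it coincides with the ideal run. The bound therefore holds for the ideal run.
\end{proof}

\begin{lemma}[The training data are accurate on average]\label{lem:train}
With probability at least $1-p/3$, the following holds in the actual run. Take any set $\mathcal Y$ of cells. For each $x\in\mathcal Y$, choose any round $k_x$ with $n_x:=n^{k_x}(x)>0$, and any test function $f_x$ of that round at the step of $x$. Then
\[
\sum_{x\in\mathcal Y}n_x\,d_{f_x}(\widehat P_{x,n_x},P_x)^2\le X\iota/4 .
\]
\end{lemma}
\begin{proof}
A \emph{configuration} specifies, for each cell $x$, a size schedule, a multiplier schedule, and either a pair $(k_x,j_x)\in[K]\times[M]$ or the statement $x\notin\mathcal Y$. In the former case the scheduled size $n_x$ in round $k_x$ must be positive. The number of configurations is at most
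\[
\big((K+1)^{2J}(KM+1)\big)^X\le\big(M(K+1)^{2J+1}\big)^X .
\]

Fix a configuration. For $x\in\mathcal Y$ at step $h$, let $f_x$ be the $j_x$-th test function returned by the map in (P2), applied to the scheduled values for round $k_x$. Put $Z_x=n_x\,d_{f_x}(\widehat P_{x,n_x},P_x)^2$. These variables are functions of the training tapes alone. They are defined whether or not the run follows the schedules, and we do not condition on its doing so.

Condition on the training tapes at steps after $h$. This fixes $Z_y$ for all cells $y$ at those steps, and it fixes $f_x$ for all cells $x$ at step $h$. The variables $Z_x$ at step $h$ then depend on distinct independent tapes. By Lemma~\ref{lem:mgf}, each satisfies $\E e^{Z_x/36}\le5$ conditionally. Integrating out the tapes at steps $1,2,\dots,H$, in this order, gives
\[
\E\exp\Big(\sum_{x\in\mathcal Y}Z_x/36\Big)\le5^X .
\]
By Markov's inequality and a union bound, the probability that some configuration has $\sum_xZ_x>X\iota/4$ is at most
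\[
\big(5M(K+1)^{2J+1}e^{-\iota/144}\big)^X=\big(p/(3X)\big)^X\le p/3 .
\]
The schedules of the actual run, together with any choices as in the statement, form a configuration. By (P2), its functions $f_x$ are the chosen test functions.
\end{proof}

Let $E$ be the intersection of the events in Lemmas~\ref{lem:counts}, \ref{lem:holdout} and~\ref{lem:train}. Then $\Pr(E)\ge1-p$. On $E$, the conclusion of Lemma~\ref{lem:holdout} also applies to the actual run.

\subsection{Consequences of the audit}

\begin{lemma}[Validity and total size]\label{lem:audit}
On $E$, the following hold.
\begin{itemize}
\item[(a)] If $n=n^k(x)>0$ and $f$ is a test function of round $k$ at the step of $x$, then $d_f(\widehat P_{x,n},P_x)\le2\delta^k(x)$.
\item[(b)] $\sum_xL^K(x)\le3X\iota$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) When the audit ends, $d_f(\widehat P_{x,n},\widetilde P_{x,n})\le\delta^k(x)$. By Lemma~\ref{lem:holdout},
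\[
d_f(\widetilde P_{x,n},P_x)\le\tfrac12\sqrt{\iota/n}\le\delta^k(x).
\]
The triangle inequality gives the claim.

(b) Let $\mathcal Y=\{x:L^K(x)>\iota\}$. For $x\in\mathcal Y$, consider the last doubling of $L(x)$. Let $k_x$ be its round, let $n_x=n^{k_x}(x)$, and let $f_x$ be a test function that caused it. Just before that doubling the multiplier was $L^K(x)/2\ge\iota$. Put $Z_x=n_x\,d_{f_x}(\widehat P_{x,n_x},P_x)^2$. The triangle inequality and Lemma~\ref{lem:holdout} give
\[
\sqrt{L^K(x)/2}<\sqrt{n_x}\,d_{f_x}(\widehat P_{x,n_x},\widetilde P_{x,n_x})\le\sqrt{Z_x}+\tfrac12\sqrt\iota\le\sqrt{Z_x}+\tfrac12\sqrt{L^K(x)/2}.
\]
Hence $L^K(x)\le8Z_x$. By Lemma~\ref{lem:train},
\[
\sum_xL^K(x)\le X\iota+8\sum_{x\in\mathcal Y}Z_x\le3X\iota.\qedhere
\]
\end{proof}

The remaining arguments are deterministic given $E$. In the next three lemmas we fix a round $k$ and a player $i$, and omit both indices. Write $\up f_h,\low f_h$ for this player's test functions at step $h$. For $x=(h,s,\bm a)$, define the Bellman residuals
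\[
\up e(x)=\up Q_h(s,\bm a)-P_x\up f_h,\qquad\low e(x)=\low Q_h(s,\bm a)-P_x\low f_h .
\]

\begin{lemma}[Residuals]\label{lem:resid}
On $E$, every cell $x$ at step $h$ satisfies
\[
0\le\up e(x)\le4\delta(x)\,\sigma_{P_x}(\up f_h)+16H\delta(x)^2,\qquad
0\le-\low e(x)\le4\delta(x)\,\sigma_{P_x}(\low f_h)+16H\delta(x)^2 .
\]
\end{lemma}
\begin{proof}
Both $P_x\up f_h$ and $P_x\low f_h$ lie in $[0,H-h+1]$. If $n(x)=0$, the two estimates are the endpoints of this interval and $\delta(x)=1$, so the claim holds.

Otherwise, let $f$ be either test function. By Lemma~\ref{lem:audit}(a) and \eqref{eq:dist},
\[
|\widehat Pf-P_xf|\le2\delta\,\sigma_{\widehat P}(f)+4H\delta^2=\beta(f),\qquad\sigma_{\widehat P}(f)\le\sigma_{P_x}(f)+2H\delta .
\]
By the first inequality, each residual has the stated sign and has magnitude at most $2\beta(f)$. Truncation preserves both facts, since $P_xf\in[0,H-h+1]$. By the second inequality, $\beta(f)\le2\delta\,\sigma_{P_x}(f)+8H\delta^2$.
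\end{proof}

\begin{lemma}[Optimism]\label{lem:opt}
On $E$, we have $\low V_h\le V^\pi_h\le\up V_h$ and $V_h^{\phi\diamond\pi}\le\up V_h$ for all $h$ and all $\phi\in\Phi_i$.
\end{lemma}
\begin{proof}
We use backward induction. All functions vanish at step $H+1$. Assume the claims at step $h+1$. By Lemma~\ref{lem:resid}, at every cell $x$ of step $h$,
\[
\low Q_h\le P_x\low f_h\le Q^\pi_h\le P_x\up f_h\le\up Q_h,\qquad Q_h^{\phi\diamond\pi}\le P_x\up f_h\le\up Q_h .
\]
Averaging the first chain over $\pi_h(s)$ gives the first claim. Since $\pi_h(s)$ is an equilibrium of the one-step game with the upper estimates as payoffs,
\[
V_h^{\phi\diamond\pi}\le\D_{(\phi\diamond\pi)_h}\up Q_h\le\D_{\pi_h}\up Q_h=\up V_h.\qedhere
\]
\end{proof}

\begin{lemma}[Width]\label{lem:width}
Let $U=\sum_xq(x)\delta(x)^2$. On $E$,
\[
(\up V_1-V_1^\pi)(s_1)=\sum_xq(x)\,\up e(x)\le12H\sqrt U,\qquad
(V^\pi_1-\low V_1)(s_1)=-\sum_xq(x)\,\low e(x)\le12H\sqrt U .
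\]
\end{lemma}
\begin{proof}
Let $(Q,V,f,e)$ denote either all the upper quantities or all the lower quantities, and put $Q_{H+1}=0$. Let $\E_\pi$ be the expectation over a new episode of $\pi$, with these functions held fixed. Write $x_h=(h,s_h,\bm a_h)$ for its cells, $o_h$ for its outcomes, and $r_h$ for the player's rewards. We abbreviate $Q_h(s_h,\bm a_h)$ to $Q_h(x_h)$.

We have $\E_\pi e(x_h)=\E_\pi[V_h(s_h)-r_h-V_{h+1}(s_{h+1})]$. Summing over $h$ proves the two identities. All residuals $e(x)$ have the same sign, so
\[
R:=\E_\pi\sum_h|e(x_h)|=|V_1(s_1)-V_1^\pi(s_1)|\le H .
\]

Next we bound the total variance. Since $r_h\le1$ and all the functions lie in $[0,H]$, Jensen's inequality gives
\[
\E_\pi f_h(o_h)^2\le2H+\E_\pi V_{h+1}(s_{h+1})^2\le2H+\E_\pi Q_{h+1}(x_{h+1})^2 .
\]
Also $(P_{x_h}f_h)^2\ge Q_h(x_h)^2-2H|e(x_h)|$. Subtracting and telescoping,
\[
\E_\pi\sum_h\sigma_{P_{x_h}}(f_h)^2=\sum_h\E_\pi\big[f_h(o_h)^2-(P_{x_h}f_h)^2\big]\le2H^2+2HR\le4H^2 .
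\]
By Lemma~\ref{lem:resid} and the Cauchy--Schwarz inequality, $R\le8H\sqrt U+16HU$. Together with $R\le H$, this yields
\[
R\le8H\sqrt U+H\min\{1,16U\}\le12H\sqrt U.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:zs}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $E$. Lemma~\ref{lem:opt} gives $\Gap(\pi^k)\le\Delta^k$. With a Nash solver, each $\pi^k$ is a product policy.

The quantity $U^k=\sum_xq^k(x)\delta^k(x)^2$ is the same for all players. So Lemma~\ref{lem:width} gives $0\le\Delta^k\le24H\sqrt{U^k}$. By \eqref{eq:radius} and Lemma~\ref{lem:audit}(b),
\[
\sum_{k=1}^KU^k\le48\sum_xL^K(x)\sum_{k=1}^K\frac{q^k(x)}{1+W^{k+1}(x)}\le48\log(K+1)\sum_xL^K(x)\le144X\iota\log(K+1).
\]
Here the inner sum is at most $\int_0^Kdw/(1+w)$, because $q^k=W^{k+1}-W^k$. Therefore
\[
\sum_{k=1}^K(\Delta^k)^2\le576\cdot144\,H^2X\iota\log(K+1)\le\Gamma,
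\]
which proves \eqref{eq:main}. It follows that $\min_k\Delta^k\le\sqrt{\Gamma/K}$, that $\sum_k\Delta^k\le\sqrt{\Gamma K}$, and that at most $\Gamma/\epsilon^2$ rounds have $\Delta^k>\epsilon$. Each round consists of two episodes, so the three consequences follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zs}]
Under a constant modification by one player, the other player's action is drawn from her marginal. The best gains of the two players are therefore
\[
\max_\mu V_{1,1}^{\mu\times\nu^k}(s_1)-V_{1,1}^{\pi^k}(s_1)\qquad\text{and}\qquad V_{1,1}^{\pi^k}(s_1)-\min_\nu V_{1,1}^{\mu^k\times\nu}(s_1).
\]
By \eqref{eq:main}, each is at most $\Delta^k$. Their sum is the nonnegative quantity that is squared in the statement. Squaring and summing over $k$ completes the proof.
\end{proof}

\section{Proof for Section~\ref{sec:multi} -- Multi-task Learning}\label{app:multi}

\subsection{Proof of Theorem~\ref{thm:multi}}

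Let $\pi^k$ denote the policy played in round $k$. Property (P1) still holds, because the task to be played is chosen from the value estimates. Property (P2) still holds, because the test functions of all tasks are computed before that choice and do not depend on it. The proofs of Lemmas~\ref{lem:counts}--\ref{lem:audit} therefore apply with $M=2mN$.

On the resulting event $E$, Lemmas~\ref{lem:resid} and~\ref{lem:opt} apply to each task. They show that $\pi^{k,j}$ has gap at most $\Delta^{k,j}\le\Delta^k$ in task $j$. Lemma~\ref{lem:width}, applied to the task that is played, gives $\Delta^k\le24H\sqrt{U^k}$. As in the proof of Theorem~\ref{thm:main}, we conclude that $\sum_k(\Delta^k)^2\le\Gamma$. The output round therefore has $\Delta^k\le\sqrt{\Gamma/K}\le\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The construction uses waiting and absorbing states, as in the MDP lower bound of \citet{domingues}. Each task forces players $2,\dots,m$ to use a different joint action.

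\paragraph{Construction.}
Assume $A_1=A_{\max}$, and put
\[
H'=\lfloor H/2\rfloor,\qquad G=H-H'-1\ge H/4,\qquad\alpha=20\epsilon/G\le1/5 .
\]
Choose a set $\mathcal B$ of $\min\{N,A/A_1\}$ joint actions of players $2,\dots,m$. If $m=1$, it consists of the empty tuple.

There is a waiting state, two absorbing states called \emph{good} and \emph{bad}, and $S-3$ decision states. The game starts in the waiting state. At step $h\le H'$ it leaves that state with probability $1/(H'-h+1)$, regardless of the actions, and moves to a uniformly random decision state. Each episode thus has exactly one decision, at a uniformly random pair $(h,s)$ with $2\le h\le H'+1$.

Let $\mathcal U$ be the set of triples $u=(h,s,\bm b)$, where $(h,s)$ is such a pair and $\bm b\in\mathcal B$. The kernels are indexed by $\theta\in[A_1]^{\mathcal U}$. If the players take $(a,\bm b)$ at the decision $(h,s)$, the game moves to the good state with probability
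\[
\tfrac12+\alpha\,\mathbf 1\{\bm b\in\mathcal B\text{ and }a=\theta_{(h,s,\bm b)}\},
\]
and to the bad state otherwise. Transitions at unreachable step-state pairs are fixed arbitrarily.

There is one task for each $\bm b\in\mathcal B$, and any remaining tasks have zero rewards. In task $\bm b$, player 1 receives $1$ at each step $h\ge H'+2$ spent in the good state. She thus earns $G$ if that state is reached. Player $i\ge2$ receives $1$ if she plays $b_i$ at the decision, and nothing else. The rewards do not depend on $\theta$.

\paragraph{An equilibrium reveals most of $\theta$.}
Let $\pi$ be an $\epsilon$-approximate CCE of task $\bm b$. Probabilities in this paragraph refer to the decision in one episode of $\pi$. Each player $i\ge2$ can secure a reward of $1$, so $\Pr(a_i\ne b_i)\le\epsilon$. Hence $\Pr(\bm a_{-1}\ne\bm b)\le m\epsilon$. The value of player 1 is therefore at most
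\[
G\Big(\tfrac12+\alpha\Pr\big(a_1=\theta_{(h,s,\bm b)}\big)+\alpha m\epsilon\Big).
\]
By always playing $\theta_{(h,s,\bm b)}$ she obtains at least $G\big(\tfrac12+\alpha(1-m\epsilon)\big)$. It follows that
\[
\Pr\big(a_1=\theta_{(h,s,\bm b)}\big)\ge1-2m\epsilon-\frac{\epsilon}{G\alpha}\ge0.93 .
\]
For $u=(h,s,\bm b)$, let $Y_u(a)$ be the probability that the output policy for task $\bm b$ gives player 1 the action $a$ at $(h,s)$. Draw $\theta$ uniformly. Since the algorithm succeeds with probability at least $3/4$,
\begin{equation}\label{eq:score}
\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\E\,Y_u(\theta_u)\ge0.69 .
\end{equation}

\paragraph{Few episodes reveal little.}
Let $R_u$ count the episodes whose decision is at $(h,s)$ with $\bm a_{-1}=\bm b$, and put $t=20K_0/|\mathcal U|$. Since $\sum_uR_u\le K_0$, at most $|\mathcal U|/20$ triples have $R_u>t$. Replacing $Y_u$ by $Y'_u=Y_u\mathbf 1\{R_u\le t\}$ therefore lowers the left side of \eqref{eq:score} by at most $0.05$.

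Fix $u$ and all coordinates of $\theta$ other than $\theta_u$. Stop the algorithm just before it would observe more than $t$ transitions from $u$. The vector $Y'_u$ is a function of the stopped run, and it is zero if stopping occurs. Let $\mathbb P_a$ be the law of the stopped run when $\theta_u=a$. Let $\mathbb P_0$ be its law when every action at $u$ leads to the good state with probability $1/2$. Let $R_{u,a}$ count the observed transitions from $u$ with $a_1=a$, so that $\sum_aR_{u,a}\le t$. By the chain rule for relative entropy,
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)=-\tfrac12\log(1-4\alpha^2)\,\E_0R_{u,a}\le4\alpha^2\,\E_0R_{u,a}.
\]
We have $\sum_aY'_u(a)\le1$. Pinsker's and Jensen's inequalities give
\[
\frac1{A_1}\sum_a\E_aY'_u(a)\le\frac1{A_1}+\frac1{A_1}\sum_a\sqrt{2\alpha^2\,\E_0R_{u,a}}\le\frac12+\sqrt{\frac{2\alpha^2t}{A_1}} .
\]
Average over $u$ and the other coordinates of $\theta$, and compare with \eqref{eq:score}. This gives $\sqrt{2\alpha^2t/A_1}\ge0.14$, so $t\ge A_1/(200\alpha^2)$. Therefore
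\[
K_0=\frac{|\mathcal U|\,t}{20}\ge\frac{H'(S-3)\,|\mathcal B|\,A_1\,G^2}{4000\cdot400\,\epsilon^2}\ge\frac{c\,H^3S\min\{A,NA_1\}}{\epsilon^2},
\]
where we used $H'\ge H/3$, $S-3\ge S/4$ and $G\ge H/4$.\qed

\end{document}
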